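# Automatic Continuity and Inverse-Free Iterations for Generalized Variational Inequalities with Weakly Continuous Strongly Monotone Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns generalized variational inequalities and fixed-point problems on a closed convex subset $C$ of a Hilbert space, where the transformation $\varphi:C\to C$ is weakly (sequentially) continuous, strongly monotone and onto. The algorithm of Zhu, Shahzad and Asiri inverts $\varphi$ at every step. We show that, under their assumptions on the operators, each inversion can be replaced by finitely many evaluations of $\varphi$ without losing strong convergence. The reason is that every weakly continuous monotone self-map of $C$ is norm continuous. At interior points, such a map also satisfies a limiting Hölder estimate along weakly convergent sequences, and the best exponent is $1/3$. If $\varphi$ is only norm-to-weak continuous, the implicit algorithm still converges, but on $\ell^2$ no deterministic method that merely evaluates the operators converges for all such problems, even weakly.

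## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $f,g:C\to H$ and $\varphi,T:C\to C$, write

$$\mathrm{GVI}(C,f,\varphi)=\{x\in C:\langle f(x),\varphi(y)-\varphi(x)\rangle\ge0\ \ \forall y\in C\}$$

and $\mathrm{VI}(C,g)=\mathrm{GVI}(C,g,I)$. Zhu, Shahzad and Asiri [1] considered the problem of finding a point of

$$\Theta=\mathrm{GVI}(C,f,\varphi)\cap\varphi^{-1}\big(\mathrm{VI}(C,g)\cap\mathrm{Fix}(T)\big).\tag{1}$$

They assume that $\varphi$ is weakly continuous, strongly monotone and onto. Each step of their algorithm computes a point $v_n\in C$ and then defines $x_{n+1}$ by the nonlinear equation

$$\varphi(x_{n+1})=v_n.\tag{2}$$

Several ways around such equations are known. Noor's explicit projection schemes are usually analysed for Lipschitz strongly monotone operators, with restrictions on the constants; see [2, 3]. He [4] solves an implicit step inexactly in finite dimensions. Le, Dao and Théra [5] invert $\varphi+\kappa f$ instead of $\varphi$. Smith and Jalilzadeh [6] use only evaluations, under cocoercivity or monotonicity conditions on the residual map. None of these gives an explicit method under the assumptions of [1], where neither $\varphi$ nor $f$ is assumed to be norm continuous.

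This leads to our question: *under the assumptions of [1], can problem (1) be solved by evaluating $\varphi$ and never inverting it?*

An iteration of Bruck's type [7] produces points $p_j\to\varphi^{-1}(v_n)$. However, weak continuity seems to give only $\varphi(p_j)\rightharpoonup v_n$, and this does not control $f(p_j)$. The classical continuity theorems for monotone operators do not close the gap. On open domains they give norm-to-weak continuity of hemicontinuous operators [8], and norm continuity on a dense $G_\delta$ set [9].

We answer the question affirmatively (Theorem 7) by proving that a weakly continuous monotone map of $C$ into itself is norm continuous at *every* point (Theorem 9). The set $C$ may have empty interior. At interior points we find the sharp exponent in a quantitative form of this fact (Theorem 11). Finally, we show that the answer becomes negative when weak continuity is relaxed to norm-to-weak continuity (Theorem 12). To our knowledge, Theorems 9, 11 and 12 are new. Once Theorem 9 is available, Theorem 7 follows by standard viscosity arguments.

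## 2. Preliminaries

An operator $A:C\to H$ is called

(i) $\lambda$-*strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\lambda\|x-y\|^2$ on $C$ with $\lambda>0$, and *monotone* if this holds with $\lambda=0$;

(ii) $\vartheta$-*inverse strongly $\varphi$-monotone* if $\langle Ax-Ay,\varphi(x)-\varphi(y)\rangle\ge\vartheta\|Ax-Ay\|^2$ on $C$ with $\vartheta>0$ (we omit $\varphi$ when $\varphi=I$);

(iii) *weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$;

(iv) *demicontinuous* if $x_n\to x$ implies $Ax_n\rightharpoonup Ax$.

A weakly continuous operator is bounded on bounded subsets of $C$, since bounded sequences have subsequences converging weakly in $C$. A map $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. The metric projection onto $C$ is denoted by $\mathrm{proj}_C$.

**Lemma 1** (see [10]). *Let $A:C\to H$ be $\beta$-inverse strongly monotone and $0<\kappa<2\beta$. Then $S=\mathrm{proj}_C(I-\kappa A)$ is nonexpansive, $\mathrm{Fix}(S)=\mathrm{VI}(C,A)$, and*

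$$\|Sx-w\|^2\le\|x-w\|^2-\Big(1-\frac{\kappa}{2\beta}\Big)\|Sx-x\|^2\qquad(x\in C,\ w\in\mathrm{Fix}(S)).$$

**Lemma 2** (Ishikawa's inequality, see [11]). *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction and $0<\varsigma\le\xi<1/(\sqrt{1+L^2}+1)$. For $u\in C$, put $y=(1-\varsigma)u+\varsigma T[(1-\xi)u+\xi Tu]$. Then, for $w\in\mathrm{Fix}(T)$,*

$$\|y-w\|^2\le\|u-w\|^2-\varsigma\xi(1-2\xi-\xi^2L^2)\|Tu-u\|^2 .$$

Here $1-2\xi-\xi^2L^2>0$. Since $\xi L<1$, we also have $\|y-u\|\le2\|Tu-u\|$.

**Lemma 3** ([12]). *Let $S:C\to C$ be a continuous pseudocontraction, for instance a nonexpansive map. Then $\mathrm{Fix}(S)$ is closed and convex. If $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $Su=u$.*

**Lemma 4** ([13]). *Let $a_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$, and $a_{n+1}\le(1-t_n)a_n+t_nb_n$. Suppose that $\limsup_i b_{n_i}\le0$ for every subsequence with $\liminf_i(a_{n_i+1}-a_{n_i})\ge0$. Then $a_n\to0$.*

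**Lemma 5** (Browder–Minty, see [10]). *Let $X:H\to H$ be continuous and monotone, with $\langle X(w),w\rangle/\|w\|\to\infty$ as $\|w\|\to\infty$. Then $X$ is onto. If $X$ is also injective, then $X^{-1}$ is demicontinuous.*

The last assertion holds because $X^{-1}$ is bounded on bounded sets and, by maximal monotonicity, $w_n\rightharpoonup w$ and $X(w_n)\to x$ imply $X(w)=x$.

## 3. Main Results

For the algorithm and its convergence theorem, we make the following assumptions.

(A1) $\varphi:C\to C$ is weakly continuous, $\lambda$-strongly monotone and onto.

(A2) $\psi:C\to C$ is $\rho$-Lipschitz with $\rho<\lambda$.

(A3) $f:C\to H$ is $\vartheta$-inverse strongly $\varphi$-monotone.

(A4) $g:C\to H$ is $\beta$-inverse strongly monotone.

(A5) $T:C\to C$ is an $L$-Lipschitz pseudocontraction.

The operators of [1, Theorem 6] satisfy these assumptions. There, $g$ is $L_1$-Lipschitz and

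$$\langle g(x)-g(y),x-y\rangle\ge-\mu\|g(x)-g(y)\|^2+\nu\|x-y\|^2,\qquad \nu>\mu L_1^2,$$

so (A4) holds with $\beta=(\nu-\mu L_1^2)/L_1^2$. That hypothesis also makes $g$ strongly monotone, so that $\Theta$ has at most one point. Assumption (A4) removes this degeneracy and allows $g=0$.

Let $\alpha_n\in(0,1]$, $\varsigma_n,\xi_n,\tau_n\in[0,1]$ and $\kappa_n,\gamma_n,\varepsilon_n>0$. The first part of the following algorithm is taken from [1]. The second part replaces (2).

**Algorithm 6.** Choose $x_0\in C$. Given $x_n$, compute

$$\begin{cases}s_n=\mathrm{proj}_C[\varphi(x_n)-\kappa_nf(x_n)],\\ u_n=\alpha_n\psi(x_n)+(1-\alpha_n)s_n,\\ y_n=(1-\varsigma_n)u_n+\varsigma_nT[(1-\xi_n)u_n+\xi_nTu_n],\\ z_n=\mathrm{proj}_C[y_n-\gamma_ng(y_n)],\\ v_n=(1-\tau_n)\varphi(x_n)+\tau_nz_n.\end{cases}\tag{3}$$

Starting from $p_0=x_n$, iterate

$$p_{j+1}=\mathrm{proj}_C\Big[p_j-\frac{\varphi(p_j)-v_n}{(j+1)\max\{1,\|\varphi(p_j)-v_n\|\}}\Big].\tag{4}$$

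Let $x_{n+1}$ be the first $p_j$ with $\|\varphi(p_j)-v_n\|\le\varepsilon_n$.

**Theorem 7.** *Let (A1)–(A5) hold, let $\Theta\ne\emptyset$, and let the parameters satisfy:*

*(C1) $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\varepsilon_n/\alpha_n\to0$;*

*(C2) $\liminf\varsigma_n>0$, $\varsigma_n\le\xi_n$ and $\limsup\xi_n<1/(\sqrt{1+L^2}+1)$;*

*(C3) $0<\liminf\gamma_n\le\limsup\gamma_n<2\beta$;*

*(C4) $\liminf\tau_n>0$;*

*(C5) $0<\liminf\kappa_n\le\limsup\kappa_n<2\vartheta$.*

*Then every inner loop (4) is finite, and $\{x_n\}$ converges strongly to the unique $u^\dagger\in\Theta$ such that*

$$\langle\psi(u^\dagger)-\varphi(u^\dagger),\varphi(x)-\varphi(u^\dagger)\rangle\le0\qquad\forall x\in\Theta.\tag{5}$$

Finiteness of the inner loop rests on the next lemma. Its proof uses iterated limits, as in the spreading models of Brunel and Sucheston [14], and compares a sum of weakly null vectors with a shifted copy of itself.

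**Lemma 8.** *Let $\varphi:C\to H$ be monotone and weakly continuous. Let $y\in C$, $h_n\rightharpoonup0$, $\|h_n\|\le s$, and let $N\ge1$ be an integer. Suppose that all the points*

$$z=y+\sum_{j=1}^k(2j-1)h_{n_j},\qquad 1\le k\le N,\quad n_1<\dots<n_k,$$

*belong to $C$ and satisfy $\|\varphi(z)-\varphi(y)\|\le M$. Then*

$$\limsup_n\,\langle\varphi(y+h_n)-\varphi(y),h_n\rangle\le\frac{2Ms}{\sqrt N}.\tag{6}$$

*Proof.* Translating the domain and the range, assume $y=0$ and $\varphi(0)=0$. Passing to a subsequence, assume that the upper limit in (6) is a limit.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded real function of $n_1<\dots<n_k$, write

$$\mathrm{Lim}=\lim_{n_1\to\mathcal U}\cdots\lim_{n_k\to\mathcal U},$$

so that the limit in $n_k$ is taken first. This operation is linear, preserves inequalities, and ignores indices on which the function does not depend. Put

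$$Z(n_1,\dots,n_k)=\sum_{j=1}^k(2j-1)h_{n_j},\qquad a_k=\mathrm{Lim}\,\langle\varphi(Z(n_1,\dots,n_k)),h_{n_k}\rangle,$$

and $a_0=0$. The left side of (6) is $a_1$, and $a_1\ge0$ by monotonicity.

For fixed $n_1,\dots,n_{k-1}$, weak continuity gives

$$\varphi(Z(n_1,\dots,n_k))\rightharpoonup\varphi(Z(n_1,\dots,n_{k-1}))\qquad(n_k\to\infty),$$

where the empty sum is $0$. Write $Z=Z(n_1,\dots,n_k)$ and $Z'=Z(n_2,\dots,n_k)$. Removing the indices $n_k,\dots,n_{j+1}$ one at a time, we obtain

$$\mathrm{Lim}\,\langle\varphi(Z),h_{n_j}\rangle=a_j,\qquad \mathrm{Lim}\,\langle\varphi(Z'),h_{n_j}\rangle=a_{j-1}\qquad(1\le j\le k).\tag{7}$$

Since $Z-Z'=h_{n_1}+2\sum_{j=2}^kh_{n_j}$, monotonicity and (7) give

$$0\le\mathrm{Lim}\,\langle\varphi(Z)-\varphi(Z'),Z-Z'\rangle=a_1+2\sum_{j=2}^k(a_j-a_{j-1})=2a_k-a_1.$$

Thus $a_k\ge a_1/2$ for $1\le k\le N$.

Because $h_n\rightharpoonup0$, we have $\mathrm{Lim}\,\|\sum_{j=1}^Nh_{n_j}\|^2\le Ns^2$. Using (7) with $k=N$,

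$$\frac{Na_1}2\le\sum_{j=1}^Na_j=\mathrm{Lim}\,\Big\langle\varphi(Z),\sum_{j=1}^Nh_{n_j}\Big\rangle\le Ms\sqrt N.$$

This proves (6). ∎

**Theorem 9.** *Every weakly continuous monotone operator $\varphi:C\to C$ is norm continuous.*

*Proof.* Suppose that $x_n\to x$ in $C$, but $u_n=\varphi(x_n)-\varphi(x)$ does not tend to $0$ in norm. We have $u_n\rightharpoonup0$. After passing to a subsequence, $\|u_n\|\to m>0$ and $\|u_n\|\le2m$.

Let $E$ be the convex hull of $x$, $\varphi(x)$ and all the $\varphi(x_n)$. It is a bounded subset of $C$, so $M=\operatorname{diam}\varphi(E)$ is finite. Fix an integer $N\ge1$ and $0<t\le N^{-2}$. Put

$$d=\varphi(x)-x,\qquad y=x+tN^2d\in E.$$

Since $\sum_{j=1}^k(2j-1)=k^2$, for $k\le N$ we have

$$y+t\sum_{j=1}^k(2j-1)u_{n_j}=(1-tN^2)x+t(N^2-k^2)\varphi(x)+t\sum_{j=1}^k(2j-1)\varphi(x_{n_j})\in E.$$

Apply Lemma 8 with $h_n=tu_n$ and $s=2tm$. As $\langle\varphi(y),u_n\rangle\to0$, we get

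$$\limsup_n\,\langle\varphi(y+tu_n),u_n\rangle\le\frac{4mM}{\sqrt N}.\tag{8}$$

On the other hand, monotonicity at the points $y+tu_n$ and $x_n$ gives

$$0\le\big\langle\varphi(y+tu_n)-\varphi(x_n),\ (x-x_n)+tN^2d+tu_n\big\rangle.$$

The first vector is bounded and converges weakly to $\varphi(y)-\varphi(x)$. Also, $x-x_n\to0$ and $\langle\varphi(x_n),u_n\rangle\to m^2$. Taking the upper limit, dividing by $t$ and using (8), we find

$$m^2\le\frac{4mM}{\sqrt N}+N^2\langle\varphi(x+tN^2d)-\varphi(x),d\rangle.$$

For fixed $N$, the last term tends to $0$ as $t\downarrow0$, by weak continuity. Hence $m\le4M/\sqrt N$ for every $N$. This contradicts $m>0$. ∎

*Proof of Theorem 7.* By (A1), $\varphi$ is a bijection of $C$ and $\varphi^{-1}$ is $(1/\lambda)$-Lipschitz.

We first show that the inner loop stops. Fix $n$. Since $v_n\in C$, the point $p^*=\varphi^{-1}(v_n)$ exists. Suppose that (4) runs forever, and put

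$$\delta_j=\|p_j-p^*\|^2,\qquad \theta_j=\frac1{(j+1)\max\{1,\|\varphi(p_j)-v_n\|\}}.$$

Strong monotonicity and nonexpansiveness of the projection yield

$$\delta_{j+1}\le\delta_j-2\lambda\theta_j\delta_j+(j+1)^{-2}.$$

Hence $\{\delta_j\}$ converges and $\sum\theta_j\delta_j<\infty$. The sequence $\{\varphi(p_j)\}$ is then bounded, so $\sum\theta_j=\infty$ and $\delta_j\to0$. By Theorem 9, $\|\varphi(p_j)-v_n\|\to0$. The stopping test is therefore met, a contradiction.

Now set

$$w_n=\varphi(x_n),\qquad B=f\circ\varphi^{-1},\qquad h=\psi\circ\varphi^{-1},\qquad k=\rho/\lambda<1.$$

Then $B$ is $\vartheta$-inverse strongly monotone, $h$ is $k$-Lipschitz, and $\|w_{n+1}-v_n\|\le\varepsilon_n$. Since $\varphi$ is onto,

$$\Omega:=\varphi(\Theta)=\mathrm{VI}(C,B)\cap\mathrm{VI}(C,g)\cap\mathrm{Fix}(T).$$

This set is closed and convex by Lemmas 1 and 3. Let $w^\dagger$ be the fixed point of the contraction $\mathrm{proj}_\Omega\circ h$. Then $u^\dagger=\varphi^{-1}(w^\dagger)$ is the unique solution of (5). Put $d_n=\|w_n-w^\dagger\|$ and $e=h(w^\dagger)-w^\dagger$.

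Discard finitely many indices, so that $\alpha_n\le1/2$ and $\varepsilon_n\le\tau_n\alpha_n$, and so that the parameters in (C2)–(C5) stay uniformly within their stated ranges. Lemmas 1 and 2 give a constant $c>0$ such that

$$\begin{aligned}\|s_n-w^\dagger\|^2&\le d_n^2-c\|s_n-w_n\|^2,\\ \|z_n-w^\dagger\|^2&\le\|u_n-w^\dagger\|^2-c\|Tu_n-u_n\|^2-c\|z_n-y_n\|^2.\end{aligned}\tag{9}$$

Moreover,

$$u_n-w^\dagger=\big[\alpha_n(h(w_n)-h(w^\dagger))+(1-\alpha_n)(s_n-w^\dagger)\big]+\alpha_ne.\tag{10}$$

From (3), (9) and (10),

$$d_{n+1}\le\big(1-(1-k)\tau_n\alpha_n\big)d_n+\tau_n\alpha_n(\|e\|+1).$$

By induction $\{d_n\}$ is bounded, and hence so are all the sequences in (3).

Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to (10). By convexity of the squared norm,

$$\|u_n-w^\dagger\|^2\le\alpha_nk^2d_n^2+(1-\alpha_n)\|s_n-w^\dagger\|^2+2\alpha_n\langle e,u_n-w^\dagger\rangle.$$

For some constant $M_0$ we also have

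$$d_{n+1}^2\le(1-\tau_n)d_n^2+\tau_n\|z_n-w^\dagger\|^2+M_0\varepsilon_n.$$

Combining these two estimates with (9), we obtain $c'>0$ such that

$$d_{n+1}^2\le(1-t_n)d_n^2+t_nb_n-c'R_n,\tag{11}$$

where

$$t_n=(1-k^2)\tau_n\alpha_n,\qquad b_n=\frac{2\langle e,u_n-w^\dagger\rangle+M_0\varepsilon_n/(\tau_n\alpha_n)}{1-k^2},$$

$$R_n=\|s_n-w_n\|^2+\|Tu_n-u_n\|^2+\|z_n-y_n\|^2.$$

Take a subsequence along which $\liminf(d_{n+1}^2-d_n^2)\ge0$. Since $t_nb_n\to0$, (11) gives $R_n\to0$ along it. Therefore $u_n-w_n\to0$ and $y_n-u_n\to0$ along it as well.

Pass to a further subsequence which realizes the upper limit of $b_n$ and on which

$$u_n\rightharpoonup\bar w,\qquad\kappa_n\to\kappa\in(0,2\vartheta),\qquad\gamma_n\to\gamma\in(0,2\beta).$$

The sequences $\{Bw_n\}$ and $\{g(y_n)\}$ are bounded. Consequently, on this subsequence,

$$w_n-\mathrm{proj}_C(I-\kappa B)w_n\to0,\qquad u_n-Tu_n\to0,\qquad y_n-\mathrm{proj}_C(I-\gamma g)y_n\to0.$$

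Lemmas 1 and 3 give $\bar w\in\Omega$. Hence $\langle e,\bar w-w^\dagger\rangle\le0$, and the upper limit of $b_n$ is nonpositive. By Lemma 4, $d_n\to0$. Finally, $\|x_n-u^\dagger\|\le d_n/\lambda\to0$. ∎

**Remark 10.** (i) Weak continuity was used only to stop the inner loop. So the implicit algorithm given by (2) and (3) converges with no continuity assumption on $\varphi$.

(ii) Theorem 9 fails for maps from $C$ into $H$. Let $e_0,e_1,\dots$ be orthonormal. Define $\sigma(0)=0$ and $\sigma(1/n)=e_n$, and interpolate linearly between consecutive points $1/n$. On $C=[0,1]e_0$, the map $te_0\mapsto te_0+\sigma(t)$ is strongly monotone and weakly continuous, but it is discontinuous at $0$.

At interior points no condition on the range is needed, and Lemma 8 yields a sharp exponent.

**Theorem 11.** *(i) Let $U$ be the closed ball in $H$ with centre $x$ and radius $r>0$. Let $\varphi:U\to H$ be monotone and weakly continuous, and put $M=\sup_{z\in U}\|\varphi(z)-\varphi(x)\|$. If $x_n\in U$ and $x_n\rightharpoonup x$, then*

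$$\limsup_n\|\varphi(x_n)-\varphi(x)\|\le12M\Big(\frac1r\limsup_n\|x_n-x\|\Big)^{1/3}.\tag{12}$$

*(ii) There is an operator $\varphi$ satisfying (A1) on $C=\ell^2$ such that $\varphi(0)=0$ and $\|\varphi(se_n)\|=s+s^{1/3}$ for all $s>0$ and all standard basis vectors $e_n$. Hence the exponent in (12) cannot be increased, even with a constant depending on $\varphi$.*

*Proof.* (i) The case $M=0$ is trivial. By translation and scaling, assume $x=0$, $\varphi(0)=0$ and $r=M=1$. We first claim that

$$\limsup_n\,\langle\varphi(h_n),h_n\rangle\le4s^{4/3}\qquad\text{if }h_n\rightharpoonup0,\ \|h_n\|\le s,\ 0<s\le1.\tag{13}$$

For $s>1/2$ this follows from $M=1$. For $s\le1/2$, let $N=\lfloor(2s)^{-2/3}\rfloor$, so that $N\ge\frac12(2s)^{-2/3}$. Pass to a subsequence which realizes the upper limit and satisfies $|\langle h_n,h_l\rangle|\le s^2/N$ for $n\ne l$. For $k\le N$ and $n_1<\dots<n_k$,

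$$\Big\|\sum_{j=1}^k(2j-1)h_{n_j}\Big\|^2\le\frac43N^3s^2+N^4\frac{s^2}N\le4N^3s^2\le1.$$

Lemma 8 therefore bounds the left side of (13) by $2s/\sqrt N\le2^{11/6}s^{4/3}$. This proves the claim.

Let $\omega(s)$ be the supremum of $\limsup\|\varphi(h_n)\|$ over the sequences in (13). Take $s\le1/8$ and such a sequence. Passing to a subsequence that realizes the upper limit, suppose $\|\varphi(h_n)\|\to m>0$. The vectors

$$h_n'=8s\,\frac{\varphi(h_n)}{\|\varphi(h_n)\|}$$

lie in $U$ and are weakly null. By monotonicity,

$$\langle\varphi(h_n),h_n'\rangle\le\langle\varphi(h_n),h_n\rangle+\langle\varphi(h_n'),h_n'\rangle-\langle\varphi(h_n'),h_n\rangle.$$

Applying (13) to both sequences gives $8sm\le4s^{4/3}+64s^{4/3}+s\,\omega(8s)$. Hence

$$\omega(s)\le\tfrac{17}2s^{1/3}+\tfrac18\omega(8s).$$

On $(1/8,1]$ we have $\omega(s)\le1\le12s^{1/3}$. Since $17/2+3\le12$, induction over the intervals $(8^{-i-1},8^{-i}]$ gives $\omega(s)\le12s^{1/3}$ on $(0,1]$. Applying this to the tails of $\{x_n\}$ proves (12).

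(ii) For $x\in\ell^2$, define real numbers $v_1,v_2,\dots$ successively by

$$v_k\,(v_1^2+\dots+v_k^2)=x_k.\tag{14}$$

Each equation has exactly one real root $v_k$, which depends continuously on $x_1,\dots,x_k$. Put $W_k=v_1^2+\dots+v_k^2$ and $W_0=0$. Then

$$W_k^3-W_{k-1}^3\le3W_k^2v_k^2=3x_k^2.$$

Hence $V(x)=(v_k)$ belongs to $\ell^2$, and $\|V(x)\|^6\le3\|x\|^2$. Thus $V$ is bounded on bounded sets, and each of its coordinates is a continuous function of finitely many coordinates. So $V$ is weakly continuous.

Consider the polynomial map $v\mapsto(v_kW_k)_{k\le N}$ on $\mathbb R^N$. The quadratic form of its Jacobian at a vector $a$ is

$$\sum_kW_ka_k^2+2\sum_kv_ka_k\sum_{j\le k}v_ja_j=\sum_k(W_k+v_k^2)a_k^2+\Big(\sum_kv_ka_k\Big)^2\ge0.$$

This map is therefore monotone. By (14),

$$\sum_{k\le N}(x_k-x_k')\big(V(x)_k-V(x')_k\big)\ge0\qquad(x,x'\in\ell^2).$$

Letting $N\to\infty$ shows that $V$ is monotone.

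The operator $\varphi=I+V$ is weakly continuous and $1$-strongly monotone. It is onto by Theorem 9 and Lemma 5. Finally, (14) gives $V(se_n)=s^{1/3}e_n$, while $se_n\rightharpoonup0$. ∎

We next show that the role of weak continuity is not special to Algorithm 6. Take $C=H=\ell^2$, $g=0$ and $T=I$. When $\varphi$ is onto, $\Theta$ is then the set of zeros of $f$.

An *explicit method* is any deterministic rule which, from the values $(\varphi(q_i),f(q_i))$ at its previous query points $q_1,\dots,q_n$, produces an approximation $\hat x_n$ and a new query point $q_{n+1}$. No regularity is required of the rule.

Let $\mathcal P$ be the class of pairs $(\varphi,f)$ with the following properties:

- $\varphi$ is demicontinuous, $\frac16$-strongly monotone and onto, and $\|\varphi(x)\|\le\|x\|+2$;
- $f$ is $\frac12$-inverse strongly $\varphi$-monotone and has exactly one zero, $u^\dagger$.

By Remark 10(i), the implicit algorithm converges strongly for every pair in $\mathcal P$.

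**Theorem 12.** *Fix an explicit method.*

*(i) There is a pair in $\mathcal P$ for which $\{\hat x_n\}$ does not converge weakly to $u^\dagger$.*

*(ii) For each $N$, there is a pair in $\mathcal P$ with $\varphi$ weakly continuous for which $\|\hat x_N-u^\dagger\|\ge1/3$.*

Part (ii) shows that, in the setting of Theorem 7, no explicit method has a convergence rate depending only on the constants of the problem.

*Proof.* We use a resisting oracle in the sense of [15]. The idea is to make $\varphi$ map a compact set, which the method never hits, onto the unit ball.

Let $D(w)=(w_k/k)_{k\ge1}$, and choose a unit vector $p\notin D(H)$. Let $Q=I-P$, where $P$ is the projection onto the closed unit ball. Both $D$ and $Q$ are $1$-inverse strongly monotone.

For $j\ge1$, choose a nonincreasing $C^1$ function $\eta_j$ on $[0,\infty)$ which is a positive constant on $[0,1+2^{-j}]$, vanishes on $[1+2^{1-j},\infty)$, and satisfies

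$$|\eta_j'(r)|\le\tfrac12(1-1/r)_+ .\tag{15}$$

For $J\subset\{1,2,\dots\}$, put $\eta_J=\sum_{j\in J}\eta_j$. The derivatives $\eta_j'$ are nonzero on disjoint intervals. So $\eta_J$ is $C^1$, is constant on $[0,1]$, takes values in $[0,1]$, and satisfies (15). Define

$$X_J(w)=D(w)+Q(w)+\eta_J(\|w\|)\,p.$$

We check that $\varphi_J=X_J^{-1}$ has the properties required in $\mathcal P$. Let $\Delta$ denote the increment between two points. Off the unit sphere, the derivative of $Q$ dominates $(1-1/\|w\|)_+I$. Integrating along the segment between the points and using (15), we get

$$|\Delta\eta_J|\,\|\Delta w\|\le\tfrac12\langle\Delta Q,\Delta w\rangle,\qquad\text{and hence}\qquad|\Delta\eta_J|\le\tfrac12\|\Delta Q\|.$$

It follows that

$$\langle\Delta X_J,\Delta w\rangle\ge\|\Delta D\|^2+\tfrac12\|\Delta Q\|^2\ge\tfrac16\big(\|\Delta D\|+\tfrac32\|\Delta Q\|\big)^2\ge\tfrac16\|\Delta X_J\|^2.\tag{16}$$

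The left side is positive for $\Delta w\ne0$, because $D$ is injective. Also,

$$\langle X_J(w),w\rangle\ge\|w\|(\|w\|-2).\tag{17}$$

By Lemma 5, $X_J$ is a bijection and $\varphi_J$ is demicontinuous. Strong monotonicity and the growth bound follow from (16) and (17).

Next, define

$$B_\pm(w)=w\mp\tfrac12(1-\|w\|)_+e_1.$$

The maps $I-B_\pm$ are $\frac12$-Lipschitz. Hence $B_\pm$ is $\frac12$-inverse strongly monotone, and its only zero is $\pm e_1/3$. Both pairs $(\varphi_J,B_\pm\circ\varphi_J)$ belong to $\mathcal P$, with solutions

$$u^\dagger_\pm=\pm\tfrac13e_1+\eta_J(0)p.\tag{18}$$

If $w=\varphi_J(q)$ has norm greater than $1$, both pairs answer the query $q$ with $(w,w)$.

We now construct finite sets $\emptyset=J_0\subset J_1\subset\cdots$ and answers $(w_i,w_i)$ such that

$$X_{J_n}(w_i)=q_i,\qquad\|w_i\|>1\qquad(i\le n).\tag{19}$$

Suppose this is done up to $n$, and let $q$ be the next query. If $\|\varphi_{J_n}(q)\|>1$, put $J_{n+1}=J_n$.

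Otherwise $q\in D(H)+\eta_{J_n}(0)p$. Choose $j\notin J_n$ with $1+2^{1-j}<\|w_i\|$ for all $i\le n$, and put $J_{n+1}=J_n\cup\{j\}$. The earlier relations (19) are preserved. Since $\eta_j(0)>0$ and $p\notin D(H)$, we have $q\notin D(H)+\eta_{J_{n+1}}(0)p$. Hence $\|\varphi_{J_{n+1}}(q)\|>1$. In both cases, set $w_{n+1}=\varphi_{J_{n+1}}(q)$.

Let $J=\bigcup_nJ_n$. Letting $n\to\infty$ in (19) gives $\varphi_J(q_i)=w_i$ for all $i$. The method therefore produces the same sequence for both pairs $(\varphi_J,B_\pm\circ\varphi_J)$. Their solutions (18) are distinct, which proves (i).

For (ii), let $\Pi$ be the orthogonal projection onto the finite-dimensional space $F=\operatorname{span}\{e_1,q_i,w_i:i\le N\}$. The map $Y=\Pi X_J|_F$ is strictly monotone and satisfies (17). By (16), it is $\frac16$-inverse strongly monotone. By Lemma 5 it is a bijection of $F$, and its inverse is continuous because $\dim F<\infty$. Thus

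$$\varphi(x)=Y^{-1}(\Pi x)+(x-\Pi x)$$

is weakly continuous, and both pairs $(\varphi,B_\pm\circ\varphi)$ belong to $\mathcal P$. Since $\varphi(q_i)=w_i$ for $i\le N$, they lead to the same $\hat x_N$. Their solutions $Y(\pm e_1/3)$ differ by $\frac23e_1$, so one of them is at distance at least $1/3$ from $\hat x_N$. ∎

We close with the generalized variational inequality alone. In Theorem 7, take $g=0$, $T=I$, $\tau_n=1$, $\kappa_n=\vartheta$ and a constant map $\psi$.

**Algorithm 13.** Choose $u,x_0\in C$. Given $x_n$, put

$$v_n=\frac{u}{n+2}+\frac{n+1}{n+2}\,\mathrm{proj}_C[\varphi(x_n)-\vartheta f(x_n)].$$

Run (4) from $p_0=x_n$, and let $x_{n+1}$ be the first $p_j$ with $\|\varphi(p_j)-v_n\|\le(n+2)^{-2}$.

**Corollary 14.** *Let (A1) and (A3) hold, and let $\Theta_1=\mathrm{GVI}(C,f,\varphi)$ be nonempty. Then each step of Algorithm 13 uses finitely many evaluations of $\varphi$, and $\{x_n\}$ converges strongly to $\varphi^{-1}(\mathrm{proj}_{\varphi(\Theta_1)}u)$.*
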